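# Understanding the Limits of SVD in Contrastive Learning with Many Modalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive models are often trained on more than two modalities by adding up the losses of selected pairs. For two modalities and linear encoders, Nakada et al. (2023) showed that the regularized linear contrastive loss is minimized by a singular value decomposition (SVD). We determine how far this result extends, in terms of an explicit spectral parameter $\gamma$ of the weighted graph of contrasted pairs. (i) We show that $\gamma=0$ exactly for complete bipartite graphs with product weights, and that one SVD then minimizes the loss. (ii) For every graph, if the loading matrices are within $\varepsilon$ of the identity, one eigendecomposition gives excess loss at most $2\gamma\varepsilon^2+O(\varepsilon^3)$. (iii) For every graph with $\gamma>0$ and all small $\varepsilon$, this is optimal up to a universal constant: excess loss $c\gamma\varepsilon^2$ is NP-hard to attain. Moreover, when the data consist of many independent copies of one source, no algorithm, whatever its running time, computes the limiting optimal loss to within $c\gamma\varepsilon^2$.

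## 1 Introduction

Multimodal contrastive learning (MMCL) trains one encoder per modality so that matched observations receive similar representations. With more than two modalities, one must decide which pairs to contrast. Common choices are to contrast all pairs, or to contrast every modality with a single anchor (Tian et al., 2020; Girdhar et al., 2023).

The linear theory of MMCL rests on a closed form. Nakada et al. (2023) showed that, for two modalities, the minimizer of the regularized linear loss is a truncated SVD of the cross-covariance matrix. Their guarantees for noisy pairs and unpaired data follow by perturbing that SVD. For more modalities they proposed the sum of all pairwise losses, interpreted its gradient as that of a sum of SVD objectives (their Corollary A.1), and left the features it learns to future work.

A sum of SVD objectives with shared encoders need not be an SVD problem. One might still expect another spectral formula, at least when the modalities are well conditioned and nearly identical. We show that there is none, outside one explicit family of graphs, and we find the order of the error that must be accepted instead.

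**Our contributions** are stated in terms of
$$
\gamma=\max_{\lambda\neq1}\frac{|\lambda|(1+\lambda)}{1-\lambda},
$$
where $\lambda$ ranges over the eigenvalues of the random walk on the graph of contrasted pairs. (i) We characterize the graphs with $\gamma=0$ and solve them by SVD. (ii) We expand the optimal loss to second order, uniformly in the dimension, and obtain a spectral algorithm with excess loss of order $\gamma\varepsilon^2$. (iii) We prove two matching lower bounds for every graph with $\gamma>0$. The first concerns polynomial-time algorithms and also covers the learned features. The second concerns all algorithms and needs no complexity assumption.

Section 2 treats the case $\gamma=0$. Section 3 gives the expansion and the algorithm, and Section 4 gives the lower bounds. Section 5 discusses their scope. Proofs are in the appendix.

### 1.1 Related Works

**Multimodal Contrastive Learning.** Pareek et al. (2025) analyze data filtering in a linear two-modality model, and Baptista et al. (2025) reduce Gaussian contrastive learning to low-rank approximation. Beyond two modalities, Stuart and Wolf (2026) study the expressivity of pairwise losses, and Li et al. (2026) study hierarchically shared factors. Our subject is the optimization problem itself.

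**Hardness of SVD-like Problems.** Weighted low-rank approximation (Gillis and Glineur, 2011) and multiset canonical correlation analysis (Rupnik et al., 2013) are NP-hard. Those reductions use a weight pattern, or a number of views, that grows with the instance. Here both are fixed in advance. The closest result to our intermediate problem is that of Lai et al. (2024), who rule out a fully polynomial approximation scheme for general quadratic optimization over the Grassmannian. Our Proposition 4.1 gives a constant gap when the quadratic part is a single squared commutator. Shu (2026) proves NP-hardness for the unbalanced Procrustes problem. Our tractable graphs are also the tractable connected loopless graphs in the dichotomy of Bulatov and Grohe (2005) for partition functions, although we do not use that theorem.

**Nonlocal Games and Gadgets.** Our source of uncomputability is $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al., 2020), in the constant-answer form of Dong et al. (2024). The reduction borrows several known ideas:

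- the conflict graph of Feige et al. (1996), used for entangled games by Mančinska et al. (2025);
- quantum expanders built from group representations (Harrow, 2008);
- coined quantum walks (Aharonov et al., 2001);
- second-order perturbation gadgets (Kempe et al., 2006).

### 1.2 Notation

All matrices are real. We write $\|X\|$ and $\|X\|_F$ for the operator and Frobenius norms. For square matrices of any order $d$, we use the *normalized* inner product $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)/d$ and norm $|X|=\langle X,X\rangle^{1/2}$. Note that $\langle XY,Z\rangle\le |X|\,|Y|\,\|Z\|$. Let $[X,Y]=XY-YX$ and $\{X,Y\}=XY+YX$.

Projections are orthogonal, and $P^\perp=I-P$. A *reflection* is a symmetric orthogonal matrix. If $Y$ is symmetric, then $\operatorname{sgn}Y$ (with $\operatorname{sgn}0=1$) is a nearest reflection to $Y$. For subspaces of equal dimension with projections $P,P'$, the $\sin\Theta$ distance is $\|P-P'\|_F/\sqrt2$. Finally,
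$$
\sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \sigma_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
$$

## 2 Contrastive Learning on a Graph of Modalities and SVD

Consider $M\ge2$ modalities with encoders $G_\mu\in\mathbb R^{r\times d}$, $r\le d$, and cross-covariances $S_{\mu\nu}=S_{\nu\mu}^\top$. The regularized linear loss of Nakada et al. (2023) for one pair is
$$
-\operatorname{tr}(G_\mu S_{\mu\nu}G_\nu^\top)+\frac\rho2\|G_\mu^\top G_\nu\|_F^2 .
$$
We add these losses with fixed rational weights $w_{\mu\nu}=w_{\nu\mu}\ge0$, where $w_{\mu\mu}=0$ and $\sum_{\mu,\nu}w_{\mu\nu}=1$. Equal weights give their additive loss. We assume that the graph of positive weights is connected, since components can be treated separately.

Let $\mathbb E$ denote the average over $(\mu,\nu)\sim w$. After completing the square and rescaling, the problem is to minimize
$$
\mathcal F(G)=\mathbb E\,|G_\mu^\top G_\nu-S_{\mu\nu}|^2,\qquad \ell=\inf_G\mathcal F(G). \tag{2.1}
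$$

Let $\pi_\mu=\sum_\nu w_{\mu\nu}$ and $K_{\mu\nu}=w_{\mu\nu}/\pi_\mu$. The matrix $K$ has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_M\ge-1$, with eigenvectors $f_1\equiv1,f_2,\dots,f_M$ that are orthonormal in $L^2(\pi)$. Define
$$
\gamma_j=-\frac{\lambda_j(1+\lambda_j)}{1-\lambda_j}\quad(j\ge2),\qquad \gamma=\max_{j\ge2}|\gamma_j| .
$$

**Proposition 2.1.** *We have $\gamma=0$ if and only if the modalities split into two groups, with zero weights inside each group and $w_{\mu\nu}=a_\mu a_\nu$ across the groups for some $a_\mu>0$. In that case one truncated SVD minimizes (2.1), for all $S$ and $r$.*

Anchored training thus has $\gamma=0$, whatever its weights. Contrasting all pairs equally gives
$$
\gamma=\frac{M-2}{M(M-1)},
$$
which vanishes only for $M=2$. An equally weighted chain of four modalities has $\gamma=3/2$.

## 3 Near-Optimality of a Spectral Method

### 3.1 Data Generating Process

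We use a spiked model as in Nakada et al. (2023):
$$
x^\mu=L_\mu z+\xi^\mu,\qquad L_\mu=\Sigma_\mu^{1/2}.
$$
The shared vector $z\in\mathbb R^d$ is centered and isotropic. The noises are centered, and independent of each other and of $z$. Hence $S_{\mu\nu}=L_\mu L_\nu$. Embedding each signal isometrically in a larger space would leave the unnormalized optimum unchanged. An *instance* consists of $r$ and the matrices $L_\mu$, which need not commute.

**Assumption 3.1.** The symmetric matrices $E_\mu=L_\mu-I$ satisfy $\mathbb E\|E_\mu\|^2\le\varepsilon^2$.

Throughout, $0<\varepsilon\le\varepsilon_0$ for a sufficiently small $\varepsilon_0=\varepsilon_0(w)$. Constants in $O(\cdot)$ depend only on $w$, and never on $d$ or $r$.

*Remark 3.1.* The results also apply to the population CLIP loss at any temperature $\tau$. Take Gaussian data with noise covariances $4I-L_\mu^2$, and let $X=G_\mu^\top G_\nu$. Let $(x,y)$ be a matched pair and $y'$ an independent negative. A Gaussian integral, as in Baptista et al. (2025), gives
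$$
\tau\,\mathsf E_{x,y}\log\mathsf E_{y'}\,e^{x^\top X(y'-y)/\tau}=-\operatorname{tr}(X^\top S_{\mu\nu})+\frac8\tau\|X\|_F^2 .
$$
This is the linear loss with $\rho=16/\tau$.

### 3.2 Analysis of the Additive Loss Function

Expand $E_\mu=\sum_jf_j(\mu)E^{(j)}$, and set
$$
\Omega=\mathbb E\,S_{\mu\nu}^\top S_{\mu\nu},\qquad B_\mu=\sum_{j\ge2}\frac{1+\lambda_j}{1-\lambda_j}f_j(\mu)E^{(j)} .
$$
For a rank-$r$ projection $P=JJ^\top$, with $J\in\mathbb R^{d\times r}$, define the encoders
$$
G^P_\mu=J^\top V_\mu,\qquad V_\mu=I+PE_\mu P+PB_\mu P^\perp ,
$$
and the function
$$
\Phi(P)=\langle P^\perp,\Omega\rangle+4|PE^{(1)}P^\perp|^2+4\sum_{j\ge2}\gamma_j|PE^{(j)}P^\perp|^2 . \tag{3.1}
$$

**Lemma 3.1.** *Suppose Assumption 3.1 holds.*

*(a) For every rank-$r$ projection $P$, $\mathcal F(G^P)=\Phi(P)+O(\varepsilon^3)$.*

*(b) Let $\mathcal F(G)\le\ell+\varepsilon^3$, and let $P_1$ project onto the top $r$ right singular vectors of $G_1$. Then some rank-$r$ projection $P$ satisfies $|P-P_1|=O(\varepsilon)$ and $\mathcal F(G)\ge\Phi(P)-O(\varepsilon^3)$.*

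*In particular, $\ell=\min_P\Phi(P)+O(\varepsilon^3)$.*

An eigendecomposition minimizes the first two terms of (3.1), up to a negligible error. The last sum is the obstruction, and it vanishes when $\gamma=0$. The following algorithm ignores it when choosing $P$.

> **Algorithm 1: Spectral MMCL**
>
> **Input:** matrices $L_1,\dots,L_M$ and rank $r$.
>
> Compute a projection $P_*$ onto the top $r$ eigenvectors of $\Omega$.
>
> **Output:** $G^{P_*}$.

**Theorem 3.1.** *Under Assumption 3.1,*
$$
\mathcal F(G^{P_*})\le\ell+2\gamma\varepsilon^2+O(\varepsilon^3).
$$

It suffices to diagonalize a matrix within $\varepsilon^3$ of $\Omega$ and to round the output to that accuracy in operator norm. The algorithm therefore runs in polynomial time.

## 4 Lower Bounds for Every Other Graph

In this section we fix any $w$ with $\gamma>0$ and any $\varepsilon\le\varepsilon_0(w)$. Inputs are rational instances that satisfy Assumption 3.1 and have $r=d/2$. The constant $c>0$ is universal: it does not depend on $M$, $w$ or $\varepsilon$.

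### 4.1 Polynomial-Time Algorithms

**Theorem 4.1.** *The following tasks are NP-hard.*

*(a) Estimating $\ell$ to within $c\gamma\varepsilon^2$, or finding $G$ with $\mathcal F(G)\le\ell+c\gamma\varepsilon^2$.*

*(b) Finding a subspace within $\sin\Theta$ distance $c\sqrt r$ of the top-$r$ right singular subspace of $G_1$, for some $G$ with $\mathcal F(G)\le\ell+\varepsilon^3$.*

Part (a) matches Theorem 3.1 in both $\gamma$ and $\varepsilon$. Part (b) uses the feature metric of Nakada et al. (2023), whose maximum value is $\sqrt r$. The unavoidable error in the features does not shrink with $\varepsilon$.

Both parts also apply to the empirical loss. Indeed, the $2d$ noiseless samples in which $z$ runs over the signed coordinate vectors have cross-covariances proportional to $L_\mu L_\nu$.

### 4.2 Arbitrary Algorithms and Independent Copies

Suppose that each observation consists of $m$ independent copies of the source, and that we allow $r$ embedding dimensions per copy. Let $\ell_m$ be the optimum (2.1) for the instance $(L_\mu\otimes I_m,\,mr)$. Direct sums of encoders show that $m\ell_m$ is subadditive, so
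$$
\ell_\infty=\lim_m\ell_m=\inf_m\ell_m
$$
exists. On graphs with $\gamma=0$, the SVD gives $\ell_\infty=\ell_1$, so it is optimal to encode each copy separately. On other graphs this can fail already in dimension two.

*Remark 4.1.* Take three equally weighted modalities, $d=2$, $r=1$, and
$$
E_\mu=\varepsilon\big(\cos(2\pi\mu/3)\,\sigma_z+\sin(2\pi\mu/3)\,\sigma_x\big).
$$
Then $E^{(1)}=0$, $\gamma_2=\gamma_3=1/6$, and $\Omega$ is scalar by rotational symmetry. The last term of (3.1) equals $\varepsilon^2/6$ for every rank-one $P$. With two copies it vanishes at $P=I_2\otimes\operatorname{diag}(1,0)$. Hence $\ell_1-\ell_2=\gamma\varepsilon^2+O(\varepsilon^3)$.

In general, the gain from treating copies jointly cannot be computed.

**Theorem 4.2.**

*(a) The loss of Algorithm 1 on one copy is within $3\gamma\varepsilon^2$ of $\ell_\infty$.*

*(b) No algorithm estimates $\ell_\infty$ to within $c\gamma\varepsilon^2$ on all inputs.*

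*(c) For every computable $\varphi:\mathbb N\to\mathbb N$, some instance has $\ell_m\ge\ell_\infty+c\gamma\varepsilon^2$ for all $m\le\varphi(d)$.*

The Eckart–Young formula is computable, and its normalized value is unchanged by taking copies. By part (b), no formula with these two properties gives the optimal loss on any graph with $\gamma>0$.

### 4.3 Reduction to One Commutator

A *constraint system* over the alphabet $[k]$ is a list $(x_i,y_i,F_i)_{i\le N}$. Here $x_i,y_i$ are variables, possibly equal, and $F_i\subset[k]^2$ is a set of forbidden pairs. An *$m$-dimensional assignment* gives each variable $x$ projections $P^x_1,\dots,P^x_k\in\mathbb R^{m\times m}$ that sum to $I$. Let
$$
u_m=\min\ \frac1N\sum_{i=1}^N\sum_{(a,b)\in F_i}\langle P^{x_i}_a,P^{y_i}_b\rangle ,
$$
where the minimum is over such assignments. In particular, $u_1$ is the least fraction of constraints violated by an ordinary assignment.

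We fix the universal constants $k$ and $\alpha>0$ of Theorem B.1, which records the known hardness of $u_1$ and of $\inf_m u_m$. Both lower bounds come from one construction.

**Proposition 4.1.** *There is a universal $\beta>0$ with the following property. Given a constraint system and a sign $s\in\{\pm1\}$, one can compute in polynomial time an even $d$, a rational $\theta$, and rational symmetric $d\times d$ matrices $A,C$ with $\|A\|,\|C\|\le1$. For every $m$, the function*
$$
q(R)=s\,\big|[A\otimes I_m,R]\big|^2+\langle C\otimes I_m,R\rangle-\theta
$$
*satisfies:*

*(a) $q(R)\le u_m$ for some reflection $R$ of trace zero;*

*(b) if $u_m\ge\alpha$, then $q(R)\ge\beta$ for every reflection $R$.*

Since one matrix $A$ suffices, with either sign, the whole construction can be placed along the eigenvector $f_j$ that attains $\gamma$. This is why the lower bounds are tight for every graph.

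## 5 Discussion

The SVD solution of Nakada et al. (2023) extends exactly to the weighted losses that are two-modality losses after concatenation. On every other connected graph, a spectral method is accurate to order $\gamma\varepsilon^2$. This order cannot be improved in polynomial time unless $\mathrm P=\mathrm{NP}$, and for the many-copy limit it cannot be improved at all.

The lower bounds are worst-case statements about encoders that compress the shared signal. If $r=d$, then $G_\mu=L_\mu$ has zero loss. The hard instances also use signal covariances that do not commute, whereas Nakada et al. work with diagonal ones. Our constant $c$ is small, and its best value is open. So is the best guarantee when $\varepsilon$ is large, although the hard instances for $\varepsilon_0$ remain hard there.

# Appendix

## A Proofs

### A.1 Proof of Proposition 2.1

The spectral theorem gives $w_{\mu\nu}=\pi_\mu\pi_\nu\sum_j\lambda_jf_j(\mu)f_j(\nu)$. If $\gamma=0$, then $\lambda_j\in\{0,-1\}$ for $j\ge2$. Since $\operatorname{tr}K=0$, exactly one eigenvalue is $-1$, so
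$$
w_{\mu\nu}=\pi_\mu\pi_\nu\big(1-f_M(\mu)f_M(\nu)\big).
$$
The zero diagonal forces $f_M(\mu)=\pm1$, which gives the stated form. Conversely, a matrix of that form has rank two. The nonzero eigenvalues of $K$ are then $1$ and, by the trace, $-1$.

For such weights, concatenate the matrices $\sqrt{a_\mu}G_\mu$ within each group to form $G_+$ and $G_-$. Let $\tilde S$ have blocks $\sqrt{a_\mu a_\nu}S_{\mu\nu}$. Then $\mathcal F(G)=(2/d)\|G_+^\top G_--\tilde S\|_F^2$, and the Eckart–Young theorem applies. ∎

### A.2 Proof of Lemma 3.1

Given $P$, put $e_\mu=PE_\mu P^\perp$, $b_\mu=PB_\mu P^\perp$ and $\bar e=\mathbb Ee_\mu$. With $K$ acting on the index $\mu$, the definition of $B_\mu$ gives
$$
\mathbb Eb_\mu=0,\qquad (I-K)b=(I+K)(e-\bar e). \tag{A.1}
$$
The matrices $E_\mu$, $B_\mu$ and $V_\mu-I$ have operator norm $O(\varepsilon)$. We only consider pairs with $w_{\mu\nu}>0$.

**Part (a).** Split $V_\mu^\top PV_\nu-S_{\mu\nu}$ into four blocks, with errors in operator norm.

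- The $(P,P)$ block is $O(\varepsilon^2)$.
- The $(P,P^\perp)$ block is $b_\nu-e_\mu-e_\nu+O(\varepsilon^2)$.
- The $(P^\perp,P)$ block is the transpose of the preceding one, with $\mu,\nu$ exchanged.
- The $(P^\perp,P^\perp)$ block is $b_\mu^\top b_\nu-P^\perp S_{\mu\nu}P^\perp$.

Since $|P^\perp SP^\perp|^2=|SP^\perp|^2-|PSP^\perp|^2$, the last block has squared norm
$$
\langle P^\perp,S_{\mu\nu}^\top S_{\mu\nu}\rangle-|e_\mu+e_\nu|^2-2\langle b_\mu,b_\nu\rangle+O(\varepsilon^3).
$$
Write $(b,e)=\mathbb E\langle b_\mu,e_\mu\rangle$. Adding the blocks and averaging gives
$$
\mathcal F(G^P)=\langle P^\perp,\Omega\rangle+2(b,(I-K)b)-4(b,(I+K)e)+2(e,(I+K)e)+O(\varepsilon^3).
$$
In the eigenbasis of $K$, the coefficient of $|PE^{(1)}P^\perp|^2$ is $4$. For $j\ge2$, the coefficient of $|PE^{(j)}P^\perp|^2$ is
$$
2(1+\lambda_j)-\frac{2(1+\lambda_j)^2}{1-\lambda_j}=4\gamma_j .
$$

**Part (b).** Near-optimal encoders need not have bounded operator norm, so we work with the products $X_{\mu\nu}=G_\mu^\top G_\nu$.

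*Step 1: the products are close to one projection.* Let $P_\mu$ project onto the top $r$ right singular vectors of $G_\mu$. Since $X_{\mu\nu}=P_\mu X_{\mu\nu}P_\nu$,
$$
|X_{\mu\nu}-I|^2-(1-r/d)=|X_{\mu\nu}-P_\mu|^2=|X_{\mu\nu}-P_\nu|^2\ge0. \tag{A.2}
$$
Let $t^2$ be the average of (A.2). By connectivity, all the $X_{\mu\nu}$ and $P_\mu$ are within $O(t)$ of one another.

Let $P$ project onto the top $r$ eigenvectors of the symmetric matrix $\bar X=\mathbb EX_{\mu\nu}$. It is a nearest rank-$r$ projection to $\bar X$, so it too is within $O(t)$ of all these matrices. Also $P\bar XP^\perp=0$.

With $H_{\mu\nu}=S_{\mu\nu}-I$, expanding the square gives
$$
\mathcal F(G)=1-r/d+2\mathbb E\langle P^\perp,H_{\mu\nu}\rangle+\mathbb E|H_{\mu\nu}|^2+t^2+O(\varepsilon t).
$$
Without its last two terms, this is the loss of the encoders $G_\mu\equiv J^\top$. Hence $t^2\le O(\varepsilon t)+\varepsilon^3$, and $t=O(\varepsilon)$.

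*Step 2: a change of variables.* Put $G'_\mu=G_\mu V_\mu^{-1}$, and write $G_\mu'^\top G'_\nu=P+\Delta_{\mu\nu}$. In the norm $|\cdot|$,
$$
\Delta_{\mu\nu}=X_{\mu\nu}-P-(V_\mu-I)^\top P-P(V_\nu-I)+O(\varepsilon^2).
$$
Using $P\bar XP^\perp=0$ and $\mathbb Eb_\nu=0$, we obtain
$$
|\Delta_{\mu\nu}|=O(\varepsilon),\qquad |P(\mathbb E\Delta_{\mu\nu})P^\perp|=O(\varepsilon^2). \tag{A.3}
$$

Let $P'_\nu=P+\Theta_\nu$ be a rank-$r$ projection whose range contains the row space of $G'_\nu$. Then $(P+\Delta_{\mu\nu})(I-P'_\nu)=0$. This yields
$$
|\Theta_\nu|^2=2|P(I-P'_\nu)|^2\le2|\Delta_{\mu\nu}|^2,\qquad
\Delta_{\mu\nu}P^\perp=P\Theta_\nu+\Delta_{\mu\nu}\Theta_\nu .
$$
Consequently, whenever $Z=ZP^\perp$ and $\|Z\|=O(\varepsilon)$,
$$
\langle\Delta_{\mu\nu},Z\rangle=\langle\Theta_\nu,PZ\rangle+O(\varepsilon^3). \tag{A.4}
$$

*Step 3: comparison with $G^P$.* Since $X_{\mu\nu}=V_\mu^\top(P+\Delta_{\mu\nu})V_\nu$,
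$$
\mathcal F(G)=\mathcal F(G^P)+2\mathbb E\big\langle\Delta_{\mu\nu},V_\mu(V_\mu^\top PV_\nu-S_{\mu\nu})V_\nu^\top\big\rangle+\mathbb E|\Delta_{\mu\nu}|^2+O(\varepsilon^3).
$$
Let $Z_{\mu\nu}=b_\nu-b_\mu-e_\mu-e_\nu+2\bar e$. Up to $O(\varepsilon^2)$ in operator norm, the second argument of the inner product is
$$
-P^\perp+Z_{\mu\nu}+Z_{\nu\mu}^\top-2(\bar e+\bar e^\top)-P^\perp(E_\mu+E_\nu)P^\perp .
$$
By (A.1), $\mathbb E[Z_{\mu\nu}\mid\nu]=0$, so (A.4) shows that $Z_{\mu\nu}$ contributes $O(\varepsilon^3)$. The same holds for $Z_{\nu\mu}^\top$, because $\Delta_{\nu\mu}=\Delta_{\mu\nu}^\top$. The term in $\bar e$ contributes $O(\varepsilon^3)$ by (A.3), and the last term does so by (A.4). Therefore
$$
\mathcal F(G)=\mathcal F(G^P)+\mathbb E\big(|\Delta_{\mu\nu}|^2-2\langle\Delta_{\mu\nu},P^\perp\rangle\big)+O(\varepsilon^3).
$$
The expression in parentheses equals $|G_\mu'^\top G'_\nu-I|^2-(1-r/d)$. It is nonnegative by (A.2) applied to $G'$. Part (a) completes the proof. ∎

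### A.3 Proof of Theorem 3.1

The projection $P_*$ minimizes $\langle P^\perp,\Omega\rangle$. It commutes with $\Omega=I+4E^{(1)}+O(\varepsilon^2)$, so $|P_*E^{(1)}P_*^\perp|^2=O(\varepsilon^4)$. For every $P$, symmetry of $E^{(j)}$ gives $0\le|PE^{(j)}P^\perp|^2\le|E^{(j)}|^2/2$. Thus
$$
\Phi(P_*)-\Phi(P)\le2\gamma\sum_{j\ge2}|E^{(j)}|^2+O(\varepsilon^4)\le2\gamma\varepsilon^2+O(\varepsilon^4),
$$
where we used $\sum_j|E^{(j)}|^2=\mathbb E|E_\mu|^2$. Now apply Lemma 3.1. ∎

### A.4 Proof of Proposition 4.1

All constants in this subsection are universal. Matrices act as the identity on tensor factors that are not displayed, including $\mathbb R^m$.

**Step 1: encoding the constraints.** Create $n=2kN$ slots. Constraint $i$ has $k$ left slots labelled $(x_i,a)$ and $k$ right slots labelled $(y_i,a)$, for $a\in[k]$. Within each constraint, join any two distinct slots on the same side. Also join left slot $a$ to right slot $b$ when $(a,b)\in F_i$.

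Let $W$ be the adjacency matrix of this graph, whose degrees are below $2k$. Let $C_0=4\operatorname{diag}(\deg(v)-1)$. For a reflection $Q$ on $\mathbb R^n\otimes\mathbb R^m$, define
$$
g(Q)=|\{W,Q\}|^2+\langle C_0,Q\rangle+8/k-4 .
$$
This function is $O(1)$-Lipschitz.

Call $Q$ *consistent* if it is block diagonal and its block at each slot depends only on the label. Write the block for label $(x,a)$ as $2P^x_a-I$. The $P^x_a$ are projections, but they need not sum to $I$. Put $\eta_x=|\sum_aP^x_a-I|$, so that
$$
\eta_x^2=1-\sum_a\langle I,P^x_a\rangle+\sum_{a\ne b}\langle P^x_a,P^x_b\rangle .
$$
If $Q_v=2P_v-I$ is the block at slot $v$, then $\{W,Q\}$ has blocks $W_{vv'}(Q_v+Q_{v'})$, and
$$
|Q_v+Q_{v'}|^2=8\langle P_v,P_{v'}\rangle-2\langle I,Q_v+Q_{v'}\rangle .
$$
Summing these identities gives, for consistent $Q$,
$$
g(Q)=\frac4{kN}\sum_i\Big(\eta_{x_i}^2+\eta_{y_i}^2+2\sum_{(a,b)\in F_i}\langle P^{x_i}_a,P^{y_i}_b\rangle\Big).
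$$
All summands are nonnegative. An optimal assignment gives $g(Q)\le8u_m$.

Conversely, round each family $(P^x_a)_a$ by Lemma B.1. Jensen's inequality gives $u_m=O(g(Q)+g(Q)^{1/4})$. So if $u_m\ge\alpha$, every consistent $Q$ has $g(Q)\ge\alpha_0$, for a universal $\alpha_0>0$.

**Step 2: enforcing consistency.** Let $t$ be the power of two with $n\le t<2n$, and number the slots $0,\dots,n-1$. For $0\le i<t$, define two reflections on $\mathbb R^n$.

- $T_i$ is diagonal with entries $(-1)^{i\cdot v}$, where $i\cdot v$ is the inner product of the binary expansions.
- $T_{t+i}$ permutes each label class, identified with $\mathbb Z_{n'}$ if it has $n'$ slots, by $v\mapsto i-v$.

Choose a prime $p\in(2t,4t)$, set $T_i=0$ for $2t\le i\le p$, and let
$$
\operatorname{pen}(Q)=\frac1{p+1}\sum_{i=0}^p|[T_i,Q]|^2 .
$$
This vanishes on consistent reflections. We claim that every reflection $Q$ is within $O(\operatorname{pen}(Q)^{1/2})$ of a consistent one.

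Let $Q'$ be the block-diagonal part of $Q$. Let $Q''$ replace each block of $Q'$ by its average over the label class. Then
$$
\frac1t\sum_{i<t}|[T_i,Q]|^2=2|Q-Q'|^2,\qquad \frac1t\sum_{i<t}|[T_{t+i},Q']|^2\ge|Q'-Q''|^2 .
$$
The first relation is orthogonality of characters. For the second, each residue modulo $n'$ occurs for at least $t/(2n')$ values of $i$, and within a class,
$$
\sum_{v,v'}|Q'_v-Q'_{v'}|^2=2n'\sum_v|Q'_v-Q''_v|^2 .
$$
Since $|[T_{t+i},Q']|\le|[T_{t+i},Q]|+2|Q-Q'|$, we get $|Q-Q''|=O(\operatorname{pen}(Q)^{1/2})$. The reflection $\operatorname{sgn}Q''$ is consistent and lies within $2|Q-Q''|$ of $Q$. This proves the claim.

Set $h=\operatorname{pen}+\delta_0^2g$, with a rational $0<\delta_0\le1/(3k)$. If $u_m\ge\alpha$, then
$$
h(Q)\ge\operatorname{pen}(Q)+\delta_0^2\big(\alpha_0-O(\operatorname{pen}(Q)^{1/2})\big)\ge\delta_0^2\big(\alpha_0-O(\delta_0^2)\big).
$$
Fixing a small universal $\delta_0$, we obtain a universal $\alpha_1>0$ such that
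$$
\min h\le u_m,\qquad\text{and}\qquad u_m\ge\alpha\ \Longrightarrow\ \min h\ge\alpha_1 . \tag{A.5}
$$

**Step 3: a rigid family of reflections.** We now work on $\mathbb R^{20}\otimes\mathbb R^2\otimes\mathbb R^{p+1}\otimes\mathbb R^n$, so $d=40(p+1)n$. From here on, "block" refers to the first factor. Its coordinates are indexed by the ordered pairs $(a,b)$ of distinct elements of $[5]$. The matrices $\sigma_x,\sigma_z$ act on the second factor.

Take $U_1,U_2,U_3$ from Lemma B.2. For $a<a'$, let $\Pi_{aa'}=\sigma_z\otimes I$, except that
$$
\Pi_{13}=\sigma_z\sigma_x\otimes I,\quad \Pi_{14}=\sigma_z\otimes U_1,\quad \Pi_{23}=\sigma_z\otimes U_2,\quad \Pi_{24}=\sigma_z\otimes U_3 .
$$
Set $\Pi_{a'a}=\Pi_{aa'}^\top$. Let $\Psi_0$ be the reflection with block $\Pi_{aa'}$ in position $((a,a'),(a',a))$ and zeros elsewhere.

Let $\Xi$ act on each group of four coordinates $(a,\cdot)$ by the reflection $\frac12\mathbf 1\mathbf 1^\top-I_4$, whose entries are $\pm\frac12$. Then $\Psi=\Xi\Psi_0\Xi$ is a rational reflection. Its block in position $((a,b),(a',b'))$ is $\pm\frac14\Pi_{aa'}$ if $a\ne a'$, and zero if $a=a'$.

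The matrix $\Gamma=I_{20}\otimes\sigma_x\otimes I_{p+1}$ anticommutes with $\Psi$. Hence, for every reflection $Q$,
$$
R_Q=\tfrac35\Psi+\tfrac45\Gamma\otimes Q
$$
is a reflection of trace zero. The following is an approximate converse.

**Claim.** *Let $R$ be a reflection with block-diagonal part $D$, and let $\eta=|R-\frac35\Psi-D|$. Then $|D-\frac45\Gamma\otimes Q|=O(\eta)$ for some reflection $Q$.*

*Proof.* Write $\approx$ for equality up to $O(\eta)$ in $|\cdot|$. Since $\|D\|\le1$ and $R^2=I$,
$$
0\approx(\tfrac35\Psi+D)^2-I=(D^2-\tfrac{16}{25}I)+\tfrac35\{\Psi,D\}.
$$
The first summand is block diagonal and the second has zero diagonal blocks, so each is $\approx0$. The first gives $D\approx\frac45\operatorname{sgn}D$. Writing $D_{ab}$ for the diagonal block at $(a,b)$, the second gives
$$
D_{ab}\Pi_{aa'}\approx-\Pi_{aa'}D_{a'b'}\qquad(a\ne a'). \tag{A.6}
$$

Taking $a'=5$ shows that all $D_{ab}$ with $a\le4$ are $\approx D_{12}$, and that $D_{5b'}\approx-\sigma_zD_{12}\sigma_z$.

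Taking $(a,a')=(1,2)$ and $(1,3)$ shows that $D_{12}$ approximately anticommutes with $\sigma_z$ and with $\sigma_z\sigma_x$. Expanding in the orthogonal basis $I,\sigma_x,\sigma_z,\sigma_z\sigma_x$ of the second factor, we get $D_{12}\approx\sigma_x\otimes D'$ for some $D'$.

Taking $(a,a')=(1,4),(2,3),(2,4)$ gives $[U_i,D']\approx0$ for $i=1,2,3$. By Lemma B.2, $D'\approx I_{p+1}\otimes Y$ for some $Y$.

Altogether $D\approx\Gamma\otimes Y$, and we may symmetrize $Y$. Thus $\frac54\Gamma\otimes Y$ is within $O(\eta)$ of a reflection. The distance from a symmetric matrix to the set of reflections depends only on the distribution of its singular values. So $\frac54Y\approx\operatorname{sgn}Y$, and we take $Q=\operatorname{sgn}Y$. ∎

**Step 4: one commutator.** On the last three factors, let
$$
T=I_2\otimes\bigoplus_{i=0}^pT_i+\delta_0\,\sigma_z\otimes I_{p+1}\otimes W .
$$
Then $\|T\|\le2$, and $T$ commutes with $\sigma_z$. The two summands contribute orthogonal terms to $[T,\Gamma\otimes Q]$, along $\sigma_x$ and $\sigma_z\sigma_x$ respectively. Hence
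$$
|[T,\Gamma\otimes Q]|^2=\operatorname{pen}(Q)+\delta_0^2|\{W,Q\}|^2. \tag{A.7}
$$

For a rational $0<\delta\le1/2$, define the symmetric matrices
$$
A_+=\operatorname{diag}(3,6,\dots,60)\otimes I+\delta T,\qquad A_-=\sigma_zA_+ .
$$
Let $\mathcal A(X)=A_sX-sXA_s$. This map is self-adjoint, preserves block positions, and commutes with conjugation by $\sigma_z$. It has two further properties.

- The $i$th diagonal block of $A_s$ has singular values in $[3i-1,3i+1]$. These intervals are at least $1$ apart, so the triangle inequality gives $|\mathcal A(X)|\ge|X|$ when $X$ has zero diagonal blocks.
- If $X$ is block diagonal and anticommutes with $\sigma_z$, then $\mathcal A(X)$ equals $\delta[T,X]$ for $s=1$ and $\delta\sigma_z[T,X]$ for $s=-1$.

Define
$$
\tilde q(R)=|\mathcal A(R-\tfrac35\Psi)|^2+\delta^2\delta_0^2\Big(\tfrac45\langle\Gamma\otimes C_0,R\rangle+\tfrac{16}{25}(8/k-4)\Big).
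$$
By the second property and (A.7), $\tilde q(R_Q)=\frac{16}{25}\delta^2h(Q)$.

Now let $R$ be any reflection, and take $D,\eta,Q$ from the Claim. Let $D^\circ=(D-\sigma_zD\sigma_z)/2$, which is also within $O(\eta)$ of $\frac45\Gamma\otimes Q$. The two properties give
$$
|\mathcal A(R-\tfrac35\Psi)|^2\ge\eta^2+\delta^2|[T,D^\circ]|^2 .
$$
Moreover, $\langle\Gamma\otimes C_0,R\rangle=\langle\Gamma\otimes C_0,D\rangle$. Therefore
$$
\tilde q(R)\ge\eta^2+\delta^2\big(\tfrac{16}{25}h(Q)-O(\eta)\big)\ge\delta^2\big(\tfrac{16}{25}h(Q)-O(\delta^2)\big).
$$
Fix a small universal $\delta$. By (A.5), $\tilde q$ satisfies (a) and (b) with a universal gap.

It remains to put $\tilde q$ in the required form. We have
$$
|\mathcal A(R-\tfrac35\Psi)|^2=|\mathcal A(R)|^2-\tfrac65\langle\mathcal A^2(\Psi),R\rangle+\tfrac9{25}|\mathcal A(\Psi)|^2 .
$$
For a reflection $R$, the first term is $|[A_s,R]|^2$ if $s=1$, and $4|A_s|^2-|[A_s,R]|^2$ if $s=-1$. The matrix $\mathcal A^2(\Psi)$ is symmetric. Thus $\tilde q$ has the form of $q$, with rational data that do not depend on $m$ and have universally bounded norms. Multiplying $\tilde q$ by the square of a small rational constant makes $\|A\|,\|C\|\le1$. Every step takes polynomial time. ∎

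### A.5 Proofs of Theorems 4.1 and 4.2

Choose $j$ with $|\gamma_j|=\gamma$. Apply Proposition 4.1 with $s=\operatorname{sgn}\gamma_j$. Set $r=d/2$ and
$$
E_\mu=\frac\varepsilon2f_j(\mu)A-\varepsilon^2\Big(\frac{1+2\lambda_j}8A^2+\frac\gamma{16}C\Big).
$$
Assumption 3.1 holds for small $\varepsilon$. Since $w$ and $\varepsilon$ are fixed, we may replace the scalar coefficients by fixed rationals within $\varepsilon^3$. This affects only the $O(\varepsilon^3)$ terms below.

We have $\mathbb Ef_j(\mu)=0$, $\mathbb Ef_j(\mu)^2=1$ and $\mathbb Ef_j(\mu)f_j(\nu)=\lambda_j$. Hence
$$
\Omega=\mathbb E\,L_\nu L_\mu^2L_\nu=I+4E^{(1)}+\frac{\varepsilon^2}4(2+4\lambda_j)A^2+O(\varepsilon^3)=I-\frac{\gamma\varepsilon^2}4C+O(\varepsilon^3).
$$
Projections of half rank correspond to reflections $R=2P-I$ of trace zero, and $|PAP^\perp|^2=|[A,R]|^2/8$. For any number of copies, (3.1) therefore becomes
$$
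\Phi(P)=\theta'+\frac{\gamma\varepsilon^2}8\,q(2P-I)+O(\varepsilon^3),\qquad \theta'=\frac12+\frac{\gamma\varepsilon^2}8\big(\theta-\langle I,C\rangle\big). \tag{A.8}
$$

Let $c=\beta/64$ and $\kappa=c\gamma\varepsilon^2$. Take $\varepsilon_0$ small enough that the errors in (A.8) and Lemma 3.1 total at most $\kappa$. These errors are uniform in $m$, so for all $m$,
$$
\ell_m\le\theta'+\kappa+\frac{\gamma\varepsilon^2}8u_m,\qquad\text{and}\qquad u_m\ge\alpha\ \Longrightarrow\ \ell_m\ge\theta'+7\kappa. \tag{A.9}
$$

*Theorem 4.1(a).* By (A.9), an estimate of $\ell_1$ with error at most $2\kappa$ distinguishes $u_1=0$ from $u_1\ge\alpha$. This is NP-hard by Theorem B.1(a). Near-optimal encoders provide such an estimate through their loss.

*Theorem 4.1(b).* Let $\hat P$ project onto the returned subspace. Since $r=d/2$, we have $|\hat P-P_1|\le c$.

If $u_1=0$, then Lemma 3.1 and (A.8) give a projection $P$ with $|P-P_1|=O(\varepsilon)$ and $q(2P-I)\le O(\varepsilon)$. As $\|A\|,\|C\|\le1$, the function $q$ is $9$-Lipschitz on reflections. Hence $q(2\hat P-I)\le18c+O(\varepsilon)\le\beta/2$.

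If $u_1\ge\alpha$, then $q(2\hat P-I)\ge\beta$. Evaluating $q$ thus distinguishes the two cases.

*Theorem 4.2(a).* The matrix $P_*\otimes I_m$ projects onto the top $mr$ eigenvectors of $\Omega\otimes I_m$. The resulting encoders have the same normalized loss for every $m$. Apply Theorem 3.1 for each $m$, and absorb $O(\varepsilon^3)$ into $\gamma\varepsilon^2$.

*Theorem 4.2(b).* Use the constraint systems of Theorem B.1(b). By (A.9), $\ell_\infty\le\theta'+\kappa$ if the machine halts, and $\ell_\infty\ge\theta'+7\kappa$ otherwise. An estimate with error at most $2\kappa$ would decide the halting problem.

*Theorem 4.2(c).* Each $\ell_m$ is the infimum of a polynomial with rational coefficients. Tarski's decision procedure for the reals computes it to any accuracy. If (c) failed for some $\varphi$, computing $\min_{m\le\varphi(d)}\ell_m$ to within $\kappa$ would estimate $\ell_\infty$ to within $2\kappa$. We have just shown that this is impossible. ∎

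## B Auxiliary Results

**Theorem B.1 (known).** *There are universal constants $k$ and $\alpha>0$ such that the following hold for constraint systems over $[k]$.*

*(a) It is NP-hard to distinguish $u_1=0$ from $u_1\ge\alpha$.*

*(b) There is a computable map from Turing machines to constraint systems such that $\inf_mu_m=0$ if the machine halts, and $\inf_mu_m\ge\alpha$ otherwise.*

Part (a) is the PCP theorem in the constraint-graph form of Dinur (2007).

Part (b) is the constant-answer form of $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al., 2020; Dong et al., 2024). See also Culf and Mastel (2025, Section 1 and Theorem 2.2) and Taller and Vidick (2025, Section 3.1). It maps a machine to a synchronous game with a bounded number of answers. The game has a perfect synchronous strategy if the machine halts, and quantum value at most $1/2$ otherwise.

To obtain our formulation, list one constraint for each outcome of the verifier's coins, and forbid the rejected answer pairs. An assignment is then a synchronous strategy, and the quantity minimized in $u_m$ is its losing probability. Complex projections can be replaced by real ones of twice the order without changing this probability. Alphabets can be enlarged to a common size by adding symbols that are always forbidden.

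**Lemma B.1.** *Let $P_1,\dots,P_k$ be projections, and let $\eta=|\sum_aP_a-I|$. There are projections $P'_a$ with $\sum_aP'_a=I$ and $|P_a-P'_a|=O(\sqrt\eta)$, where the constant depends only on $k$.*

*Proof.* Let $\Sigma=\sum_aP_a$, and note that $\eta\le k$. We have
$$
\sum_{a\ne b}|P_aP_b|^2=\langle\Sigma,\Sigma-I\rangle\le k\eta .
$$
So $Z=\sum_aaP_a$ satisfies $|(Z-aI)P_a|=O(\sqrt\eta)$.

Assign each eigenvalue of $Z$ to a nearest element of $[k]$, and let $P'_a$ be the corresponding spectral projections. Then
$$
|(I-P'_a)P_a|\le2|(Z-aI)P_a|=O(\sqrt\eta).
$$
For $b\ne a$, it follows that $|P'_aP_b|\le|(I-P'_b)P_b|=O(\sqrt\eta)$. Hence the matrices $P'_a$, $P'_a\Sigma$, $P'_aP_a$ and $P_a$ are successively within $O(\sqrt\eta)$ of each other. ∎

**Lemma B.2.** *Let $p$ be an odd prime. Let $U_1,U_2$ be the permutation matrices of $z\mapsto z+1$ and $z\mapsto z/(z+1)$ on the projective line over $\mathbb F_p$. Let $U_3$ be a diagonal sign matrix of trace zero. For every $n'$ and every matrix $X$ on $\mathbb R^{p+1}\otimes\mathbb R^{n'}$,*
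$$
\min_Y|X-I\otimes Y|^2=O\Big(\sum_{i=1}^3|[U_i\otimes I,X]|^2\Big),
$$
*with a universal constant.*

*Proof.* Both sides split over the matrix entries of the second factor, so we may take $n'=1$. Let $\eta=\max_i|[U_i,X]|$.

We use the following standard consequence of Selberg's theorem (Lubotzky, 1994, Section 4.4). In any orthogonal representation of $\mathrm{SL}_2(\mathbb F_p)$, every vector $v$ is within $O(\max_g\|gv-v\|)$ of an invariant vector. Here $g$ ranges over the two elementary matrices with off-diagonal entry $1$, and the constant is universal.

Apply this to the action on matrices by conjugation. The action on the projective line is 2-transitive, so the invariant matrices are $yI+y'\mathbf 1\mathbf 1^\top$. Thus $X$ is within $O(\eta)$ of such a matrix. Since $U_3\mathbf 1\perp\mathbf 1$,
$$
\sqrt2\,|y'\mathbf 1\mathbf 1^\top|=|[U_3,y'\mathbf 1\mathbf 1^\top]|=O(\eta).
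$$
Therefore $|X-yI|=O(\eta)$. ∎
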